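# LINK-FREE JOINT SCREENING IN GENERALIZED VARYING-COEFFICIENT MODELS WITH GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* When the link is unknown and the coefficients are constant, statistical query procedures need about $q^k$ observations to find $q$ active covariates among $p$. The exponent $k$ depends on the link and can be arbitrarily large. We show that varying coefficients reduce it to at most two. We assume Gaussian covariates that are independent of the index variable and have an unknown, well-conditioned covariance, together with Lipschitz coefficient functions whose slope vector never vanishes. Suppose that the mean or the variance of the linear predictor changes somewhere with the index. Then, for every nondegenerate link, a polynomial-time procedure selects exactly the active set from $O\{q^2\log(np)\}$ observations, subject to a minimal signal condition. The constant is uniform over links with a given strength of dependence. Outside a degenerate case, $q^2$ improves to $q$ with a link-dependent constant; without an intercept, that case consists exactly of the even links. For binary responses, statistical query lower bounds match both powers of $q$.

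*Key words and phrases:* Generalized varying-coefficient models, generative exponent, sure screening, unique continuation, unknown link.

## 1. Introduction

Sure independence screening (Fan and Lv (2008)) ranks covariates one at a time. Versions for varying-coefficient models were given by Fan, Ma and Dai (2014) and Liu, Li and Wu (2014). A marginal ranking can miss a covariate that matters only jointly with others. Building on Xu and Chen (2014), Yang, Yang and Li (2020) therefore proposed joint screening for generalized varying-coefficient models (GVCMs). They proved sure screening for the exact maximizer of a sparsity-restricted quasi-likelihood with a known link, and an ascent property for their algorithm. Screening, however, usually comes before the choice of a model. We ask whether joint screening can be done efficiently with no knowledge of the link.

For constant coefficients and Gaussian covariates, the answer depends heavily on the link. Least squares estimates the coefficient vector up to a multiplier (Li and Duan (1989)), and sparse methods succeed when that multiplier is nonzero (Plan and Vershynin (2016); Neykov, Liu and Cai (2016)). Distance correlation screening instead assumes a sufficiently strong marginal signal (Li, Zhong and Zhu (2012); Xu et al. (2026)). Some such assumption is needed. Damian et al. (2024) introduced the generative exponent $k$, the lowest degree at which a polynomial in the covariates correlates with a function of the response, and showed that every value occurs. For $q$-sparse coefficients with $q=o(\sqrt p)$, Chen et al. (2025) obtained an algorithm and a matching statistical query lower bound of order $q^k$, up to logarithms. Thus no fixed power of $q$ serves all links.

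A GVCM looks harder, because it contains a different single-index model at each value of the index variable. We show that, for the worst links, it is easier. With Gaussian covariates independent of the index, and the regularity and signal conditions of Section 2, we obtain three results.

(a) *A single easy index value suffices.* If the exponent is $k\le2$ at one unknown index value, then order $q^k\log(np)$ observations identify all active covariates in polynomial time. This includes covariates that act only where the exponent is large.

(b) *An easy index value exists for every link*, unless the distribution of the linear predictor is the same at all index values. We give an explicit bound that is uniform over links.

(c) *The powers of $q$ are sharp* for statistical query procedures with a binary response, and the constant must be exponentially large for some links.

The work closest to (b) is Cornacchia, Mikulincer and Mossel (2025). They fix a link and show that a random shift of the covariates makes it easy. Our result has no random perturbation. The link may be chosen adversarially after the coefficient functions, and a change of variance alone is enough.

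Several ideas are borrowed. The proof of (b) follows the classical theory of zeros and Cauchy uniqueness for the heat equation (see Angenent (1988)). Propagation from an easy region is the principle of spatial coupling (Kudekar, Richardson and Urbanke (2011)). Our procedure also uses Gaussian splitting (Leiner et al. (2025)), an anchor coordinate as in sparse phase retrieval (Cai, Li and You (2023)), and the multistage relaxation of Zhang (2013).

Section 2 gives the procedure and the theorems, Section 3 gives two examples, and Section 4 discusses limitations. The proofs are in the Supplementary Material that follows.

## 2. Screening Procedure for GVCMs with an Unknown Link

We observe $n$ independent copies of $(U,\mathbf x,Y)$. Here $U$ is uniform on $[0,1]$, $\mathbf x\sim N_p(0,\Sigma)$ is independent of $U$, and

$$Y\mid(U,\mathbf x)\sim Q(\cdot\mid\eta),\qquad \eta=\alpha_0(U)+\mathbf x^T\boldsymbol\alpha(U).\tag{2.1}$$

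We call the Markov kernel $Q$ the link. It need not be monotone or continuous. We assume only that it is *nondegenerate*, meaning that $Q(\cdot\mid\eta)$ is not one fixed distribution for almost every $\eta$. Normal, logistic and Poisson GVCMs are special cases.

Write $s^*=\{j\ge1:\alpha_j\not\equiv0\}$, $q=|s^*|$ and $L=\log(np)$, and put

$$v(u)=\sigma^2(u)=\boldsymbol\alpha(u)^T\Sigma\boldsymbol\alpha(u),\qquad \boldsymbol\theta(u)=\boldsymbol\alpha(u)/\sigma(u),\qquad t=\mathbf x^T\boldsymbol\theta(U).$$

The curve $\Gamma(u)=(\alpha_0(u),v(u))$ records the conditional mean and variance of $\eta$. With $\mathrm{He}_k$ the monic Hermite polynomials, define

$$h_k(u,y)=E\{I(Y\le y)\mathrm{He}_k(t)\mid U=u\},\qquad H_k(u)=\sup_y|h_k(u,y)|,$$

$$D(u)=\sup_{y,a}\big|\mathrm{cov}\{I(Y\le y),I(t\le a)\mid U=u\}\big|.$$

The generative exponent at $u$ is $k(u)=\min\{k\ge1:H_k(u)>0\}$, and we set $k_*=\min_uk(u)$.

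The quantity $D(u)$ measures dependence of any kind. It is a positive, lower semicontinuous function of $\Gamma(u)$. Hence $\inf_uD(u)>0$ whenever $\Gamma$ is continuous and $v>0$.

### 2.1. The proposed feature screening procedure

The inputs are $\delta\in(0,1/4]$, $\kappa\ge1$, a dimension $d$ and tuning constants $C_1,\ldots,C_4$. Divide $[0,1]$ into $J=\lceil C_1\kappa\delta^{-4}\rceil$ equal *bins*. Let $\mathcal S$ be the $d$-dimensional space of piecewise polynomials of degree at most $l$ on equal cells that refine the bins. Let $\boldsymbol\psi$ be an orthonormal basis of $\mathcal S$.

**Step 1 (rotation).** Pair the observations. From a pair $(U,\mathbf x,Y)$ and $(U',\mathbf x',Y')$, form the record $(U,Y,\tilde{\mathbf x},\mathbf z)$, where

$$\tilde{\mathbf x}=\mathbf x\cos\delta+\mathbf x'\sin\delta,\qquad \mathbf z=\mathbf x\sin\delta-\mathbf x'\cos\delta .$$

Split the records into six folds of size $N=\lfloor n/12\rfloor$. Let $\mathcal Y$ consist of $-\infty$ and the responses in fold 1, and let $\mathcal A=\{i/n:i\in\mathbb Z,\ |i|\le n^2\}$.

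To *fit* a pseudo-response $Z$ in a bin is to minimize

$$\tfrac12\,\mathrm{average}(Z-\mathbf z^T\mathbf b)^2+C_2(JL/n)^{1/2}\|\mathbf b\|_1$$

over $\mathbf b$, using the records of the current fold in that bin.

**Step 2 (seeds).** With fold 2, fit $I(Y\le y)$ and $I(Y\le y)\tilde X_j$ in every bin, for all $y\in\mathcal Y$ and $j\le p$. The fitted vectors are the *seeds* of that bin.

**Step 3 (continuation).** To *update* a bin from a list of vectors, fit

$$I(Y\le y)\,I(\pm\mathbf w^T\tilde{\mathbf x}\le a\|\mathbf w\|_2)\tag{2.2}$$

for every $\mathbf w$ in the list, $y\in\mathcal Y$, $a\in\mathcal A$ and both signs. Keep the pseudo-response whose fitted vector has the largest Euclidean norm, and output that vector.

- *Step 3a.* With fold 3, update the bins from left to right. Each list contains the seeds of the bin and the preceding output, if there is one.
- *Step 3b.* With fold 4, update the bins from right to left. Each list contains only the preceding output, beginning with the last output of Step 3a.

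**Step 4 (selection).** Let $Z$ be the pseudo-response kept in Step 3b for the bin containing $U$. Let $\hat V$ be the average of $Z\mathbf z\boldsymbol\psi(U)^T$ over fold 5, and $\hat\Sigma$ the average of $\mathbf z\mathbf z^T$ over fold 6. Put $\lambda=C_3\{(d+L)/n\}^{1/2}$ and $A=\emptyset$. Repeat $\lceil L\rceil$ times:

$$\hat B\in\arg\min_{B\in\mathbb R^{p\times d}}\Big\{\tfrac12\mathrm{tr}(B^T\hat\Sigma B)-\mathrm{tr}(B^T\hat V)+\lambda\sum_{j\notin A}\|B_j\|_2\Big\},\qquad A\leftarrow\{j:\|\hat B_j\|_2>C_4\lambda\}.\tag{2.3}$$

Here $B_j$ is the $j$th row of $B$. Stop early if no minimizer exists, and return $\hat s=A$.

**Remark 1.** The procedure solves polynomially many convex programs, and does not use $Q$, $\Sigma$, $q$ or $k_*$. The rotation makes $\tilde{\mathbf x}$ independent of $\mathbf z$. As a result, any function of $(Y,\tilde{\mathbf x})$ has a regression coefficient on $\mathbf z$ that is proportional to $\boldsymbol\alpha(u)$. Step 3 uses the direction found in one bin to make the multiplier large in the next.

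### 2.2. Sure screening property

Below, $c$ and $C$ are positive constants that depend only on $l$ and a fixed bound $M\ge1$. The norm of a function is its $L_2[0,1]$ norm.

(C1) The eigenvalues of $\Sigma$ lie in $[1/M,M]$.

(C2) The functions $\alpha_0$ and $\boldsymbol\alpha$ are Lipschitz, $\boldsymbol\alpha(u)\neq0$ for all $u$, and $|\alpha_0'|+\|\boldsymbol\alpha'\|_2\le\kappa\|\boldsymbol\alpha\|_2$ almost everywhere.

(C3) $\inf_uD(u)\ge\delta$, and $\sup_uH_k(u)\ge\delta$ for some $k\in\{1,2\}$.

(C4) $d(d+L)\le n$, and for each $j\in s^*$ some $a_j\in\mathcal S$ satisfies $\|(\alpha_j-a_j)/\sigma\|\le\|\theta_j\|/4$.

The second part of (C3) concerns just one index value. Section 2.3 shows that it holds automatically, for a suitable $\delta$, when $\Gamma$ is not constant.

**Theorem 1.** *There are tuning constants $C_1,\ldots,C_4$, depending only on $M$ and $l$, with the following property. Under model* (2.1) *and* (C1)–(C4)*, if*

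$$n\ge C\kappa\delta^{-12}q^kL\qquad\text{and}\qquad\min_{j\in s^*}\|\theta_j\|^2\ge C\delta^{-4}\,\frac{d+L}{n},\tag{2.4}$$

*then $\Pr(\hat s=s^*)\ge1-C/n$.*

The power $q^k$ enters only the sample size requirement. The required signal strength contains no factor of $q$.

### 2.3. Existence of an easy index value

**Theorem 2.** *Let $Q$ be any nondegenerate link, and let $\Gamma$ be continuous and nonconstant, with $v>0$.*

(a) *We have $k_*\le2$.*

(b) *If $v$ is constant, then $k_*=1$. If $\alpha_0\equiv m_0$, then $k_*=2$ exactly when $Q(\cdot\mid m_0+\eta)=Q(\cdot\mid m_0-\eta)$ for almost every $\eta$. In general, $k_*=2$ forces $\alpha_0$ to be a real-analytic function of $v$ near every $u$ with $k(u)=2$.*

(c) *Suppose that $\Gamma$ lies in $[-M,M]\times[1/M,M]$, has length at most $M$, and has diameter at least $1/M$. If $\inf_uD(u)\ge\delta_0>0$, then*

$$\sup_u\max\{H_1(u),H_2(u)\}\ge\exp(-C\delta_0^{-9}).$$

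Together, Theorems 1 and 2 give the main result.

**Corollary 1.** *Assume model* (2.1)*,* (C1)*,* (C2) *with $\kappa=M$, and the conditions of Theorem* 2(c)*. Let each $\alpha_j$ lie in a Hölder ball of radius $M$ and order $\upsilon\in[1,l+1]$. Put $K=\exp(C\delta_0^{-9})$. If*

$$n\ge Kq^2L\qquad\text{and}\qquad\min_{j\in s^*}\|\alpha_j\|^2\ge K\Big(n^{-2\upsilon/(2\upsilon+1)}+\frac Ln\Big),$$

*then $\Pr(\hat s=s^*)\ge1-C/n$, for inputs that depend only on $(M,l,\upsilon,\delta_0,n,p)$. If $K$ and the inputs may also depend on $Q$ and $\Gamma$, then $q^2$ can be replaced by $q^{k_*}$.*

### 2.4. Lower bounds

A *statistical query procedure* with sample size $n$ adaptively chooses functions $g(U,\mathbf x,Y)\in[0,1]$. For each, it receives $\mu=Eg$ with an adversarial error of at most $\max[1/n,\{\mu(1-\mu)/n\}^{1/2}]$ (Feldman et al. (2017)). The next theorem adapts the correlation argument used for constant coefficients by Damian et al. (2024) and Chen et al. (2025).

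**Theorem 3.** *Let $\Sigma=I_p$, $p\ge q^2$, and $Y$ be binary. Fix $Q$ and $\Gamma$, draw $s^*$ uniformly among the sets of size $q$, and put $\alpha_j(u)=q^{-1/2}\sigma(u)I(j\in s^*)$. Consider a statistical query procedure that makes at most $R$ queries and returns a set $\hat s$ of size at most $p/2$. The queries can be answered so that the following hold.*

(a) *If $1\le k\le k_*$, $\nu$ is a positive even integer, and $8n\le\{q/(k\nu)\}^k$, then*

$$\Pr(s^*\subset\hat s)\le2^{-q}+R\,2^{-\nu}.$$

(b) *Let $\Pr(Y=1\mid\eta)=\{1+\sin(\omega\eta)\}/2$, $\alpha_0\equiv0$ and $v\ge1$. If $q\ge\max(15,2\omega^2)$ and $2n\le e^{\omega^2/4}$, then*

$$\Pr(s^*\subset\hat s)\le2^{-q}+2Re^{-q/16}.$$

When $R$ is polynomial in $p$, part (a) shows that sure screening needs order $(q/\log p)^{k_*}$ observations. For a fixed, nonconstant Lipschitz curve, Theorem 1 applies to these same models with bounded $d$, and order $q^{k_*}L$ observations suffice. The power of $q$ is therefore $k_*$.

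If $\Gamma$ is constant, $k_*$ is unbounded over links. Indeed, take $\Pr(Y=1\mid\eta)=1/2+\sum_{i=1}^kb_i\cos(i\eta)$, where $(b_i)$ is a small nonzero solution of the $k-1$ linear equations $h_1=\cdots=h_{k-1}=0$. Thus a single power of $q$ serves all links exactly when $\Gamma$ is nonconstant, with necessity understood in the statistical query model.

## 3. Examples

Let $\Sigma=I_p$ and $\alpha_0\equiv0$. Let $\boldsymbol\beta_1$ and $\boldsymbol\beta_2$ be unit vectors with equal entries on disjoint sets $s_1$ and $s_2$ of size $q/2$, and put

$$\boldsymbol\theta(u)=\boldsymbol\beta_1\cos\{(u-1/2)_+\}+\boldsymbol\beta_2\sin\{(u-1/2)_+\}.$$

In both examples, $\|\theta_j\|^2\asymp1/q$ on $s^*$, and the approximation in (C4) holds when $d$ is a large constant multiple of $J$.

**Example 1.** Take $\sigma(u)=1+(1/2-u)_+$ and a link whose exponent at $(\alpha_0,v)=(0,1)$ is at least 100. The covariates in $s_2$ act only when $u>1/2$. At each such $u$, every polynomial in $\mathbf x$ of degree below 100 is uncorrelated with every function of $Y$. Nevertheless, Theorems 1 and 2 show that $O(q^2L)$ observations identify $s_1\cup s_2$. If the link is not even, $O(qL)$ observations suffice.

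**Example 2.** Take the link of Theorem 3(b), with $\omega\ge1$. Periodic links are standard hard instances (Song, Zadik and Bruna (2021)). Setting $a=0$ in the definition of $D$ and using

$$\int_0^\infty e^{-r^2/2}\sin(br)\,dr=e^{-b^2/2}\int_0^be^{r^2/2}\,dr$$

gives $D(u)\ge c/\{\omega\sigma(u)\}$ whenever $\omega\sigma(u)\ge1$.

If $\sigma(u)=1+u$, we may take $\delta_0=c/\omega$. Theorem 3(b), with $q\asymp\omega^4$ and $p=q^2$, then shows that a factor $\exp(c\delta_0^{-2})$ is unavoidable for efficient statistical query procedures.

If instead $\sigma(u)=\omega^{u-1}$, then $H_1(0)=e^{-1/2}/2$, and we may take $\kappa=1+\log\omega$ and $\delta=c/\omega$. By Theorem 1, $n\ge C\omega^{13}qL$ suffices. The cost is polynomial in $\omega$, although the covariates in $s_2$ act only at frequencies above $\sqrt\omega$.

## 4. Conclusion

With constant coefficients, a link can hide the active set from all moments below any given order. In model (2.1), it cannot hide from the first two moments along a nonconstant curve of predictor distributions. One exposed index value then reveals the whole active set.

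The results have limits. Both main proofs use Gaussian covariates independent of $U$, so they complement the known-link theory of Yang, Yang and Li (2020) and do not contain it. The lower bounds concern statistical query procedures, not all polynomial-time algorithms. The procedure needs a valid $\delta$, and has not been tuned or tested numerically. We do not claim that the powers of $\delta$ and $\delta_0$, or the term $n^{-2\upsilon/(2\upsilon+1)}$, are optimal.

## Supplementary Material

### S1. Preliminaries

Write $f_y(\eta)=Q((-\infty,y]\mid\eta)$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function.

If $\xi$ and $\xi'$ are jointly standard normal with correlation $\cos\vartheta$, where $0\le\vartheta\le\pi$, then

$$\Pr\{I(\xi\le a)\ne I(\xi'\le a)\}\le\vartheta/\pi.\tag{S.1}$$

Indeed, the derivative of $\Pr(\xi\le a,\xi'\le a)$ in the correlation is the joint density at $(a,a)$, which is at most $1/(2\pi\sin\vartheta)$.

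We use Theorem 1 of Raskutti, Wainwright and Yu (2010) in the following form. Under (C1), the second-moment matrix $\hat\Sigma$ of $N'$ independent $N_p(0,\Sigma)$ vectors satisfies, with probability at least $1-Ce^{-cN'}$,

$$\mathbf w^T\hat\Sigma\mathbf w\ge c\|\mathbf w\|_2^2-C(L/N')\|\mathbf w\|_1^2\quad\text{for all }\mathbf w.\tag{S.2}$$

The variables $U$, $\tilde{\mathbf x}$ and $\mathbf z$ are independent, and $\mathbf x=\tilde{\mathbf x}\cos\delta+\mathbf z\sin\delta$. Put $\tilde t=\tilde{\mathbf x}^T\boldsymbol\theta(U)$ and $\zeta=\mathbf z^T\boldsymbol\theta(U)$. For a square-integrable function $Z$ of $(U,Y,\tilde{\mathbf x})$, define $\gamma_Z(u)=E(Z\zeta\mid U=u)$.

**Lemma 1.** *Assume* (C1) *and* (C2)*.*

(i) *$E(Z\mathbf z\mid U=u)=\gamma_Z(u)\Sigma\boldsymbol\theta(u)$.*

(ii) *For $Z=I(Y\le y)$, we have $\gamma_Z(u)=h_1(u,y)\sin\delta$. For $Z=I(Y\le y)\tilde X_j$, we have $\gamma_Z(u)=h_2(u,y)\{\Sigma\boldsymbol\theta(u)\}_j\sin\delta\cos\delta$.*

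(iii) *The functions $\boldsymbol\theta$, $\log\sigma$, $h_1(\cdot,y)$ and $h_2(\cdot,y)$ are $C\kappa$-Lipschitz. For $Z$ of the form* (2.2)*, $|\gamma_Z|\le1$ and $\gamma_Z$ is $C\kappa/\delta$-Lipschitz.*

*Proof.* Condition on $U=u$. The centered vector $\mathbf z-\zeta\Sigma\boldsymbol\theta$ is independent of $(\zeta,\tilde{\mathbf x})$, which determines $\eta$. It is therefore independent of $(\zeta,\tilde{\mathbf x},Y)$, and (i) follows.

Likewise, $\tilde X_j-(\Sigma\boldsymbol\theta)_j\tilde t$ is centered and independent of $(\tilde t,\zeta,Y)$. With $t'=\boldsymbol\theta^T\mathbf x'$, we have $\zeta=t\sin\delta-t'\cos\delta$ and $\tilde t=t\cos\delta+t'\sin\delta$. Since $t'$ is independent of $(t,Y)$,

$$E(\zeta\mid t,Y)=t\sin\delta,\qquad E(\zeta\tilde t\mid t,Y)=(t^2-1)\sin\delta\cos\delta.$$

This gives (ii).

For (iii), conditions (C1) and (C2) give $|\alpha_0'|+|\sigma'|+\|\boldsymbol\alpha'\|_2\le C\kappa\sigma$, and hence $\|\boldsymbol\theta'\|_2\le C\kappa$. For $k=1,2$, put

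$$g_k(a,b)=b^{-1}\int f_y(\eta)\,(\mathrm{He}_k\phi)\{(\eta-a)/b\}\,d\eta .$$

Differentiation under the integral gives $\|\nabla g_k\|_2\le C/b$. Now $h_k(u,y)=g_k(\alpha_0,\sigma)$, and

$$E\{I(Y\le y)\zeta\mid\tilde{\mathbf x},U=u\}=g_1(\alpha_0+\boldsymbol\alpha^T\tilde{\mathbf x}\cos\delta,\ \sigma\sin\delta).$$

The chain rule gives the remaining Lipschitz bounds. Finally, $|\gamma_Z|\le E|\zeta|\le1$. ∎

### S2. Proof of Theorem 1

Put $\epsilon_1=\kappa/J$ and $\epsilon_2=(qJL/n)^{1/2}$. Choosing $C_1$ large, and then the constant in (2.4) large, ensures that

$$\epsilon_1+q^{(k-1)/2}\epsilon_2\le c_0\delta^4,\tag{S.3}$$

where $c_0>0$ is as small as we wish.

For a bin $\mathcal I$, let $u_{\mathcal I}$ be its midpoint and $\boldsymbol\theta_{\mathcal I}=\boldsymbol\theta(u_{\mathcal I})$. Let $\bar\gamma_Z$ and $\mathbf b_Z$ be the averages of $\gamma_Z$ and $\gamma_Z\boldsymbol\theta$ over $\mathcal I$. Angles are taken between lines, in the inner product defined by $\Sigma$. If $\|\mathbf w-a\boldsymbol\theta_{\mathcal I}\|_2\le\epsilon|a|$, with $a\neq0$ and $\epsilon$ small, the angle between $\mathbf w$ and $\boldsymbol\theta_{\mathcal I}$ is at most $C\epsilon$. Call $\mathbf w\ne0$ *warm* for $\mathcal I$ if this angle is at most $\delta^2/8$.

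**Part 1: accuracy of the fits.** With probability at least $1-C/n$, every bin contains between $N/(2J)$ and $2N/J$ records of each fold. Condition on the bin labels. When a bin is processed, its list of at most $Cn^4p$ pseudo-responses depends only on other folds and other bins. We may therefore treat the list as fixed.

The vector $\mathbf b_Z$ is supported on $s^*$ and has norm at most $C$. By Lemma 1(i), the residual $Z-\mathbf z^T\mathbf b_Z$ is uncorrelated with $\mathbf z$ within the bin. It is also sub-Gaussian.

Let $\lambda_1=C_2(JL/n)^{1/2}$. For large $C_2$, Bernstein's inequality bounds every coordinate of the average of $\mathbf z(Z-\mathbf z^T\mathbf b_Z)$ by $\lambda_1/2$, for the whole list, with probability at least $1-n^{-2}$. Let $\hat\Sigma_{\mathcal I}$ be the second-moment matrix of $\mathbf z$ in the bin. The error $\Delta=\hat{\mathbf b}_Z-\mathbf b_Z$ then satisfies

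$$\Delta^T\hat\Sigma_{\mathcal I}\Delta\le\lambda_1\big(3\|\Delta_{s^*}\|_1-\|\Delta_{(s^*)^c}\|_1\big).$$

Hence $\|\Delta\|_1\le4\sqrt q\|\Delta\|_2$, and (S.2) gives

$$\|\hat{\mathbf b}_Z-\mathbf b_Z\|_2\le C\epsilon_2.\tag{S.4}$$

Since $J\le n$, this holds for all fits with probability at least $1-C/n$.

For fixed $y$, let $y^-$ be the largest element of $\mathcal Y$ that does not exceed $y$. The interval $(y^-,y]$ has $Y$-probability above $2L/N$ with probability at most $(1-2L/N)^N\le n^{-2}$. Otherwise its probability within any bin is at most $2JL/N$. By Cauchy–Schwarz, replacing $y$ by $y^-$ then changes $\bar\gamma_Z$ and $\mathbf b_Z$ by at most $C\epsilon_2$. We apply this below to $J+1$ deterministic values of $y$.

**Part 2: some seed is warm.** By (C3) and Lemma 1(iii), there are a bin $\mathcal I$ and a value $y$ with $|h_k(u_{\mathcal I},y)|\ge\delta/2$.

If $k=1$, Lemma 1 and Part 1 place the fit of $I(Y\le y^-)$ within $C(\epsilon_1+\epsilon_2)$ of $a\boldsymbol\theta_{\mathcal I}$, where $|a|\ge c\delta^2$. By (S.3), this seed is warm.

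If $k=2$, put $\mathbf r=\Sigma\boldsymbol\theta_{\mathcal I}$. Consider the matrix whose $j$th column is $\mathbf b_Z$ for $Z=I(Y\le y)\tilde X_j$. By Lemma 1, it is within $C\epsilon_1$ of $a\boldsymbol\theta_{\mathcal I}\mathbf r^T$ in Frobenius norm, where $|a|\ge c\delta^2$. The corresponding seeds $\hat{\mathbf b}^{(j)}$ therefore satisfy

$$\sum_{j\in s^*}\|\hat{\mathbf b}^{(j)}-ar_j\boldsymbol\theta_{\mathcal I}\|_2^2\le C(\epsilon_1^2+q\epsilon_2^2)\le Cc_0^2\delta^8 .$$

Since $\mathbf r^T\boldsymbol\theta_{\mathcal I}=1$, we have $\sum_{j\in s^*}r_j^2\ge1/M$. Thus some $j$ with $r_j\neq0$ has error at most $Cc_0\delta^2|ar_j|$, and that seed is warm.

**Part 3: warmth propagates.** Suppose that the list used to update $\mathcal I$ contains a warm vector $\mathbf w$. We claim that the output is warm for $\mathcal I$ and its neighbors, and that the kept pseudo-response has $|\bar\gamma_Z|\ge\delta^2/10$.

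Condition on $U=u_{\mathcal I}$. By (C3) and (S.1), there are $y$ and $a_0$ with

$$|\mathrm{cov}\{I(Y\le y),I(\tilde t\le a_0)\}|\ge0.9\delta-\delta/\pi\ge\delta/2 .$$

The function $P(r)=\Pr(Y\le y\mid\tilde t=r)$ is smooth, with a bounded derivative. Differentiating its Gaussian integral gives $E\{I(Y\le y)\zeta\mid\tilde t=r\}=P'(r)\tan\delta$. Hence

$$T(a):=E\{I(Y\le y)I(\tilde t\le a)\zeta\}=\tan\delta\int_{-\infty}^aP'(r)\phi(r)\,dr .$$

Let $g(r)=\{\Phi(r\wedge a_0)-\Phi(r)\Phi(a_0)\}/\phi(r)$, the usual solution of Stein's equation. It increases up to $a_0$, decreases afterwards, vanishes at infinity, and is at most $\sqrt{2\pi}/4$. Its total variation is thus below $1.3$. Hoeffding's covariance identity and integration by parts give

$$\frac\delta2\le\Big|\int P'\phi\,g\Big|=\frac1{\tan\delta}\Big|\int T\,dg\Big|\le\frac{1.3\,\sup|T|}{\tan\delta}.$$

So $|T(a_1)|\ge\delta^2/4$ for some $a_1$.

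We now pass to a pseudo-response of the form (2.2), in three steps.

- Replace $\tilde t$ by the standardized $\pm\mathbf w^T\tilde{\mathbf x}$, with the sign that makes their correlation positive. Since $\zeta$ is independent of $\tilde{\mathbf x}$, (S.1) bounds the change by $\delta^2/(8\pi)$.
- Round the threshold for $\pm\mathbf w^T\tilde{\mathbf x}/\|\mathbf w\|_2$ to $\mathcal A$. This costs at most $C/n$.
- Average over the bin and replace $y$ by $y^-$. This costs at most $C(\epsilon_1/\delta+\epsilon_2)$.

By (S.3), one of the fitted pseudo-responses therefore has $|\bar\gamma_Z|\ge\delta^2/8$.

By Lemma 1(iii) and (S.4), every pseudo-response in the update satisfies

$$\|\hat{\mathbf b}_Z-\bar\gamma_Z\boldsymbol\theta_{\mathcal I}\|_2\le C(\epsilon_1+\epsilon_2)\le Cc_0\delta^4.$$

The one with the longest fit thus has $|\bar\gamma_Z|\ge\delta^2/10$, and its fit makes an angle of at most $Cc_0\delta^2$ with $\boldsymbol\theta_{\mathcal I}$. Directions at neighboring midpoints differ by an angle of at most $C\epsilon_1$. This proves the claim.

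By Part 2, all outputs of Step 3a from the seeded bin onwards are warm. In particular, the last one is. The claim then applies to every bin in Step 3b.

**Part 4: the signal is retained.** Condition on folds 1–4, and let $Z$ be as in Step 4. By Lemma 1(i),

$$E\hat V=\Sigma B^*,\qquad B^*=\int_0^1\gamma_Z(u)\boldsymbol\theta(u)\boldsymbol\psi(u)^T\,du .$$

The rows of $B^*$ vanish outside $s^*$, and $\|B^*\|_F^2\le M$.

For $j\in s^*$, define $g\in\mathcal S$ by $g=a_j/\{\bar\gamma_Z\sigma(u_{\mathcal I})\}$ on each bin $\mathcal I$. Then $\|g\|\le C\delta^{-2}\|\theta_j\|$. By Lemma 1(iii) and Part 3, the ratio $\chi=\gamma_Z\sigma/\{\bar\gamma_Z\sigma(u_{\mathcal I})\}$ is within $1/4$ of one. Condition (C4) gives

$$\int\gamma_Z\theta_j\,g=\int\chi\,\theta_j\,\frac{a_j}\sigma\ge\Big(\frac34-\frac5{16}\Big)\|\theta_j\|^2 .$$

Since $\|B_j^*\|_2$ is the norm of the projection of $\gamma_Z\theta_j$ on $\mathcal S$,

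$$\|B_j^*\|_2\ge c\delta^2\|\theta_j\|.\tag{S.5}$$

**Part 5: the oracle solution.** For $j\le p$, let $s_j=s^*\setminus\{j\}$. Let $\mathbf v_j^T\mathbf z$ be the population residual of $z_j$ on $\mathbf z_{s_j}$, with variance $\varsigma_j^2\in[1/M,M]$. Then $\mathbf v_j^T\Sigma B^*=\varsigma_j^2B_j^*$.

Let $\mathbf v$ be one of the $\mathbf v_j$ or a coordinate vector, and let $\mathbf e\in\mathbb R^d$ be a unit vector. We have $|Z|\le1$ and $\|\boldsymbol\psi(u)\|_2^2\le Cd$, and $\mathbf z$ is independent of $U$. Hence

$$E|Z\,\mathbf v^T\mathbf z\;\mathbf e^T\boldsymbol\psi(U)|^i\le i!\,C^id^{(i-2)/2},\qquad i\ge2.$$

Apply Bernstein's inequality on a $1/2$-net of the unit sphere, of size at most $5^d$, and use $d(d+L)\le n$. With probability at least $1-1/n$, all these $\mathbf v$ satisfy

$$\|\mathbf v^T(\hat V-\Sigma B^*)\|_2\le\lambda_0:=C\{(d+L)/n\}^{1/2}.$$

Because $\sum_j\|\theta_j\|^2\le M$, (2.4) gives $q\lambda_0^2\le C$. Thus $\|\hat V_{s^*}\|_F\le C$.

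With probability at least $1-C/n$, the matrix $\hat\Sigma$ satisfies (S.2) and $\max_j\hat\Sigma_{jj}\le2M$. In particular, the eigenvalues of $\hat\Sigma_{s^*s^*}$ are at least $c$. Let $\mathbf Z$ be the matrix whose rows are the vectors $\mathbf z^T$ of fold 6, and put

$$R_j=\hat V_j-\hat\Sigma_{js_j}\hat\Sigma_{s_js_j}^{-1}\hat V_{s_j}=\mathbf v_j^T\hat V-N^{-1}(\mathbf Z\mathbf v_j)^T\mathbf Z_{s_j}\hat\Sigma_{s_js_j}^{-1}\hat V_{s_j}.$$

Given $\hat V$ and $\mathbf Z_{s_j}$, the last term is a centered Gaussian vector. Its mean squared norm is at most $C/N$ when the preceding bounds on $\hat V_{s_j}$ and $\hat\Sigma_{s_js_j}$ hold. So, outside a further event of probability $C/n$,

$$\|R_j-\varsigma_j^2B_j^*\|_2\le2\lambda_0\quad\text{for all }j.$$

Define $B^o$ by $B^o_{s^*}=\hat\Sigma_{s^*s^*}^{-1}\hat V_{s^*}$, with all other rows zero. Choose $C_3$ so that $\lambda\ge4\lambda_0$. The gradient $\hat\Sigma B^o-\hat V$ vanishes on $s^*$. Its other rows equal $-R_j$ and have norm at most $\lambda/2$.

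For $j\in s^*$, the row $B_j^o$ equals $R_j$ divided by a Schur complement that lies in $(0,2M]$. By (S.5) and (2.4),

$$\min_{j\in s^*}\|B_j^o\|_2\ge2C_4\lambda.\tag{S.6}$$

**Part 6: exact selection.** Let $m$ be the size of the symmetric difference between $A$ and $s^*$. Suppose that $m\le q$, as is true initially. If the objective in (2.3) is no larger at $B^o+\Delta$ than at $B^o$, then

$$\frac12\mathrm{tr}(\Delta^T\hat\Sigma\Delta)+\frac\lambda2\sum_{j\notin A\cup s^*}\|\Delta_j\|_2\le\lambda\sqrt m\,\|\Delta\|_F .$$

It follows that $\sum_j\|\Delta_j\|_2\le4\sqrt q\|\Delta\|_F$. By Minkowski's inequality, the squared $\ell_1$ norms of the columns of $\Delta$ sum to at most $16q\|\Delta\|_F^2$. Applying (S.2) to each column gives $\mathrm{tr}(\Delta^T\hat\Sigma\Delta)\ge c\|\Delta\|_F^2$.

Hence a minimizer exists, and $\|\hat B-B^o\|_F\le C'\lambda\sqrt m$, where $C'$ depends only on $M$. Take $C_4=2C'$. By (S.6), each index misclassified by the new $A$ contributes at least $(C_4\lambda)^2$ to $\|\hat B-B^o\|_F^2$. The new symmetric difference therefore has size at most $m/4$. Since $4^L>q$, it is empty after $\lceil L\rceil$ rounds. ∎

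### S3. Proofs of Theorem 2 and Corollary 1

Put $F_y(m,v)=Ef_y(m+\sqrt v\,\xi)$, with $\xi$ standard normal. This function is real-analytic on $\{v>0\}$, entire in $m$, and satisfies

$$\partial_vF_y=\tfrac12\partial_m^2F_y,\qquad h_k(u,y)=v(u)^{k/2}\,\partial_m^kF_y\{\Gamma(u)\}.$$

The exponent is thus a function of the point $(m,v)$. It is finite, because the Hermite polynomials are complete and $Q$ is nondegenerate.

**Proof of (a).** Let $E_k$ be the set of points with exponent $k\ge3$. At a point of $E_k$, choose $y$ with $\partial_m^kF_y\ne0$. The map $(\partial_m^{k-1}F_y,\partial_m^{k-2}F_y)$ vanishes on all of $E_k$. By the heat equation, its Jacobian determinant at the chosen point is $(\partial_m^kF_y)^2/2\ne0$.

Every point of $E_k$ is therefore isolated in $E_k$, and $\bigcup_{k\ge3}E_k$ is countable. The image of a nonconstant continuous curve is uncountable, so it contains a point of exponent at most two.

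**Proof of (b).** If $k_*=2$, then $\partial_mF_y=0$ along $\Gamma$ for every $y$.

If $v$ is constant, each entire function $F_y(\cdot,v)$ is then constant. This contradicts the finiteness of the exponent.

If $\alpha_0\equiv m_0$, the condition reads

$$\int_0^\infty\{f_y(m_0+\eta)-f_y(m_0-\eta)\}\,\eta\,e^{-\eta^2/(2v)}\,d\eta=0$$

for all $v$ in an interval. By uniqueness of the Laplace transform, this holds for all $y$ exactly when $Q$ has the stated symmetry.

The last assertion is the analytic implicit function theorem, applied to $\partial_mF_y=0$ at a point where $\partial_m^2F_y\neq0$.

For (c), we need a standard propagation inequality.

**Lemma 2.** *Let $0<r_1\le r_2$ and $0<\epsilon\le1$. Suppose that $g$ is entire, $|g|\le1$ on $\{|x|\le8r_2\}\subset\mathbb C$, and $|g|\le\epsilon$ on $[-r_1,r_1]$. Then $|g|\le10\,\epsilon^{\log2/\log(6r_2/r_1)}$ on $\{|x|\le r_2\}$.*

*Proof.* On $\{|x|\le r_2\}$, the Taylor polynomial of degree below $i$ has error at most $2\{|x|/(8r_2)\}^i$. By Bernstein's growth inequality, its maximum on this disc is at most $(3r_2/r_1)^i$ times its maximum on $[-r_1,r_1]$. Hence $|g|\le(3r_2/r_1)^i\epsilon+4\cdot2^{-i}$ on the disc. Take $i=\lfloor\log(1/\epsilon)/\log(6r_2/r_1)\rfloor$. ∎

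**Proof of (c).** Suppose that $|\partial_mF_y|$ and $|\partial_m^2F_y|$ are at most $e^{-\Lambda}$ along $\Gamma$, for all $y$. It suffices to show that $\Lambda\le C\delta_0^{-9}$, so we may assume that $\Lambda$ is large.

Fix $y$, and write $G=\partial_mF_y$ and $r=e^{-\sqrt\Lambda}$. For $v\in[1/M,M]$ and $|\mathrm{Im}\,m|\le16$, the function $G$ and its first derivatives are bounded by $C$. We first find a point $(m_0,v_0)$ on the curve, not depending on $y$, such that

$$|G(m,v_0)|\le Ce^{-c\sqrt\Lambda}\quad\text{for all complex }m\text{ with }|m-m_0|\le1.\tag{S.7}$$

*Case 1: the range of $v$ has length at most $r$.* Then the range of $\alpha_0$ is an interval of length at least $1/(2M)$. Take a point $(m_0,v_0)$ on the curve with $m_0$ the midpoint of this interval. Since $|\partial_vG|\le C$, we have $|G(\cdot,v_0)|\le e^{-\Lambda}+Cr$ on the interval. Lemma 2 gives (S.7).

*Case 2: the range of $v$ has length greater than $r$.* Cut the curve into at most $2M/r$ consecutive arcs of length at most $r$. On one of them, $v$ varies by at least $\tau=r^2/(2M)$. Start at a lowest point $(m_1,v_1)$ of this arc, and follow it towards a highest point. Stop at the first point $(m_0,v_0)$ with $v_0=v_1+\tau$.

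Fix a real $x$ with $|x-m_0|\ge2r$. For $v<v_0$, let $W(\cdot,v)$ be the $N(x,v_0-v)$ density, and put

$$\Psi(m,v)=\int_m^\infty G(m',v)W(m',v)\,dm' .$$

Since $\partial_vG=\partial_m^2G/2$ and $\partial_vW=-\partial_m^2W/2$,

$$\partial_m\Psi=-GW,\qquad\partial_v\Psi=\tfrac12(G\,\partial_mW-W\,\partial_mG).$$

On the arc we have $|m-x|\ge r$, so $W\le C/r$ and $|\partial_mW|\le C/r^2$. Thus $\Psi$ changes by at most $Ce^{-\Lambda}/r\le Ce^{-\Lambda/2}$ along the arc. At its end, $\Psi$ tends to $G(x,v_0)I(x>m_0)$. Writing $g(x)$ for the starting value $\Psi(m_1,v_1)$, we obtain

$$|g(x)-G(x,v_0)I(x>m_0)|\le Ce^{-\Lambda/2}\qquad\text{for }|x-m_0|\ge2r.\tag{S.8}$$

The function $g$ is the convolution of a bounded function with the $N(0,\tau)$ density. It is entire, and $|g(x)|\le C\exp\{(\mathrm{Im}\,x)^2/(2\tau)\}$. In particular, it is bounded by $C$ when $|\mathrm{Im}\,x|\le48r$.

By (S.8), $|g|\le Ce^{-\Lambda/2}$ on $[m_0-3r,m_0-2r]$. Apply Lemma 2 about the center of this interval, with radii $r/2$ and $6r$. It gives $|g|\le Ce^{-c\Lambda}$ on $[m_0+2r,m_0+3r]$. By (S.8) again, the same bound holds there for $G(\cdot,v_0)$.

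Now apply Lemma 2 to $G(\cdot,v_0)$ about the center of this second interval, with radii $r/2$ and $2$. The resulting bound is $C\exp\{-c\Lambda/\log(24/r)\}$, which proves (S.7).

*Conclusion.* Let $\hat f_i$ and $\hat\iota_i$ be the orthonormal Hermite coefficients of $f_y(m_0+\sqrt{v_0}\,\xi)$ and $I(\xi\le a)$. Cauchy's estimate and (S.7) give

$$|\hat f_i|\le C(Mi)^{i/2}e^{-c\sqrt\Lambda},\qquad i\ge1.$$

By (S.1), $2\sum_i\hat\iota_i^2(1-\cos^i\vartheta)\le\vartheta/\pi$. Taking $\vartheta=k_0^{-1/2}$ shows that $\sum_{i>k_0}\hat\iota_i^2\le Ck_0^{-1/2}$ for every integer $k_0\ge1$. The covariance in the definition of $D$ equals $\sum_{i\ge1}\hat f_i\hat\iota_i$. Therefore

$$\delta_0\le Ck_0(Mk_0)^{k_0/2}e^{-c\sqrt\Lambda}+Ck_0^{-1/4}.$$

Choose $k_0\asymp\delta_0^{-4}$ so that the last term is at most $\delta_0/2$. Then $\sqrt\Lambda\le C\delta_0^{-4}\log(1/\delta_0)$. Since $\delta_0\le1/4$, this gives $\Lambda\le C\delta_0^{-9}$. ∎

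**Proof of Corollary 1.** By Theorem 2(c), condition (C3) holds with $\delta=\exp(-C\delta_0^{-9})$. Put $\rho^2=n^{-2\upsilon/(2\upsilon+1)}+L/n$. The signal condition gives $K\rho^2\le M^2$, so $\rho\le1$.

Use $J\lceil\rho^{-1/\upsilon}\rceil$ cells. Each $\alpha_j$ is then uniformly within $C\rho$ of $\mathcal S$, and

$$(d+L)/n\le CJ\rho^2,\qquad d(d+L)/n\le CJ^2\rho\le CJ^2K^{-1/2}.$$

Thus (C4) and (2.4) hold once $K\ge C\delta^{-16}$, and Theorem 1 applies. For the last assertion, take $\delta=\min\{\inf_uD(u),\sup_uH_{k_*}(u)\}$ instead. ∎

### S4. Proof of Theorem 3

The law of $(U,Y)$ does not depend on $s^*$. Let $P_0$ be the product of this law with $N_p(0,I_p)$, and let $\mathcal L_s$ be the likelihood ratio of the model with support $s$ relative to $P_0$. For independent uniform supports $s$ and $s'$, put

$$\Xi=E_0\{(\mathcal L_s-1)(\mathcal L_{s'}-1)\},\qquad O=|s\cap s'|.$$

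Answer a query $g$ by $\mu_0=E_0g$ whenever that answer is allowed, and by the true mean $\mu$ otherwise. If it is not allowed, then

$$\mathrm{var}_0(g)\le\mu_0(1-\mu_0)\le\mu(1-\mu)+|\mu-\mu_0|<2n(\mu-\mu_0)^2 .$$

A query with zero variance has $\mu=\mu_0$. For any other query, let $\bar g$ be $g$ standardized under $P_0$. For even $\nu$, Cauchy–Schwarz in $L_2(P_0^{\otimes\nu})$ gives

$$E_s\langle\mathcal L_s-1,\bar g\rangle^\nu=\langle E_s(\mathcal L_s-1)^{\otimes\nu},\bar g^{\otimes\nu}\rangle\le(E\,\Xi^\nu)^{1/2}.$$

By Markov's inequality, the answer $\mu_0$ is disallowed with probability at most $\{(2n)^\nu E\,\Xi^\nu\}^{1/2}$.

Run the procedure with every query answered by its $P_0$ mean. The queries and the output are then independent of $s^*$, and the output contains $s^*$ with probability at most $2^{-q}$. The actual run is identical unless one of these answers is disallowed. Hence

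$$\Pr(s^*\subset\hat s)\le2^{-q}+R\,\{(2n)^\nu E\,\Xi^\nu\}^{1/2}.\tag{S.9}$$

The $i$th factorial moment of $O$ is at most $(q^2/p)^i\le1$. It follows that $EO^i\le i^i$ and $\Pr(O\ge i)\le1/i!$.

For (a), the Hermite expansion of $\mathcal L_s$ gives

$$\Xi=\sum_{i\ge1}w_i(O/q)^i,\qquad w_i=E\big[E\{\mathrm{He}_i(t)\mid U,Y\}^2\big]/i!.$$

Here $w_i=0$ for $i<k_*$. Because $Y$ is binary, $\sum_iw_i=E_0\mathcal L_s^2-1\le1$. Thus $E\,\Xi^\nu\le(k\nu/q)^{k\nu}$, and (S.9) gives (a).

For (b), we have $\mathcal L_s-1=(2Y-1)\sin(\omega\eta)$, so

$$0\le\Xi=\int_0^1e^{-\omega^2v(u)}\sinh\{\omega^2v(u)O/q\}\,du\le e^{-\omega^2(1-O/q)}.$$

Let $\nu$ be the largest even integer not exceeding $q/\omega^2$, so that $\nu\omega^2\ge q/2$. For $q\ge15$, we have $\Pr(O>q/2)\le e^{-q/2}$, and therefore $E\,\Xi^\nu\le2e^{-\nu\omega^2/2}$. The last term of (S.9) is then at most $2Re^{-\nu\omega^2/8}\le2Re^{-q/16}$. ∎
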